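# ICA When Only Some Sources Are Independent: A Sharp Threshold for Generic Identifiability

Claude

*Autonomous unpublished manuscript*

***Abstract*—We consider an invertible mixture of $n$ real, complex or quaternion sources, of which only $k$ are mutually independent. The other sources may depend on each other and on the first $k$. The available statistics must contain the covariance matrix together with a cumulant of order at least three, or three more second-order matrices, or two more covariance matrices. For generic source statistics and every mixing matrix, we prove that the $k$ sources are globally identifiable if their vanishing cross statistics outnumber the parameters of $k$ separating filters. If they are fewer, there is a continuum of solutions. For quaternion second-order statistics, the exact generic condition is $k>(n+1)/2$. For $K\ge4$ second-order matrices it is $K(k-1)>2(n-1)$. For the real covariance and fourth-order cumulant, the threshold is asymptotic to $(24n)^{1/3}$. We also give a closed-form algorithm that recovers the sources from exact generic statistics when $k\ge6n/7$ (quaternion second-order statistics) or $k\ge5n/6$ (three covariance matrices).**

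***Index Terms*—Blind source separation, cumulants, dependent sources, identifiability, independent component analysis (ICA), joint diagonalization, quaternions.**

## I. Introduction

The classical identifiability theorems of independent component analysis (ICA) exploit non-Gaussianity [2], temporal correlation [3], nonstationarity [4] or improperness [5]. All of them require every source to be independent of, or uncorrelated with, every other. This fails as soon as the mixture contains a relay, an echo, or any other signal driven by the sources of interest.

The quaternion case suggests that much less is needed. Vía, Palomar, Vielva and Santamaría [1] characterized when independent quaternion sources are determined by their second-order statistics (SOS). They also noted that a general quaternion vector, unlike a complex one, has no strong uncorrelating transform. The quaternion model therefore has more equations than unknowns. This paper shows that the whole surplus can be spent on tolerating dependent sources, and that the same holds for the other standard forms of ICA.

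### A. Main Contributions of the Paper

We assume that $k$ of the $n$ sources are mutually independent, and we impose no equation on any statistic that involves the others. The $k$ separating filters have $fk(n-1)$ real parameters, where $f=1,2,4$ for real, complex and quaternion data. Independence makes a certain number $e(k)$ of real cross statistics vanish.

Section III proves that the sign of $e(k)-fk(n-1)$ decides *global* identifiability, for generic source statistics and for the families of statistics listed in the abstract. Above the threshold, $k$ is identified too. The boundary case is also settled for the main models. Thus quaternion ICA generically needs just over half of its sources to be independent. With the real covariance and fourth-order cumulant, 12 independent sources out of 100 are generically enough.

Section IV treats estimation. We give a closed-form algorithm that tolerates a fixed fraction of generically dependent sources, although it does not reach the threshold. We also show that the cost function of [1], applied to a rectangular separation matrix, is consistent for generic Gaussian data throughout the identifiable range.

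### B. Relationship With Previous Works

The results of [1]–[5] concern $k=n$, and there they give explicit conditions rather than generic ones. Later work on quaternion decorrelation [6] diagonalizes two of the four SOS matrices exactly, or all four approximately. Overcomplete ICA [7] allows more sources than sensors but keeps full independence. Multidimensional ICA [8] and independent component extraction [9] allow dependence inside groups, but the groups must be independent of each other. In [10], independence is weakened to zero patterns in a higher-order tensor, while all the sources remain uncorrelated. None of these models allows unconstrained dependence between the wanted and the unwanted sources.

The closest results in form are the generic identifiability of factor analysis below the Ledermann bound [11], and that of stationary subspace analysis [12]. In [12], given polynomials vanish on a hidden subspace. Here they split, on a hidden subspace, into unknown summands along unknown lines.

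Deducing global uniqueness from a normal space is an established idea in tensor decomposition [13] and rigidity theory [14]. The new ingredient is the dimension estimate in Lemma 4, which makes this idea work all the way to the counting bound. Our algorithm builds on the observation that compressions of commuting matrices have low-rank commutators [15], [16]. We use it in the opposite direction, with a cubic identity in the quaternion case.

### C. Notation

$\mathbb F$ is $\mathbb R$, $\mathbb C$ or $\mathbb H$, and $f$ is its real dimension. Scalars multiply column vectors on the right, and $\mathbf e_i$ is the $i$th coordinate vector. Matrix ranks and subspaces of $\mathbb F^n$ are taken over $\mathbb F$. All other dimensions are real. The quaternion imaginary units are $\eta,\eta',\eta''$, and $x^{(\nu)}=\nu x\nu^{-1}$. The real derivative of $p$ at $\mathbf w$ in the direction $\mathbf v$ is $dp(\mathbf w)[\mathbf v]$. Finally, $[\mathbf A,\mathbf B]=\mathbf{AB}-\mathbf{BA}$.

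## II. Preliminaries

### A. Statistics as Polynomials

We represent a statistic of a zero-mean vector $\mathbf x$ by a real polynomial in a filter $\mathbf w$.

*Definition 1 (Type):* A type of order $r\ge2$ assigns to each $m$ a real vector space of homogeneous real polynomials of degree $r$ on $\mathbb F^m$. These spaces are not all zero, and they are closed under all substitutions $\mathbf w\mapsto\mathbf{Gw}$, where $\mathbf G$ is a matrix over $\mathbb F$ of any compatible size.

The standard examples are as follows.

- A *second-order matrix* gives $\Re(\mathbf w^H\mathbf M\,\sigma(\mathbf w))$, with $\mathbf M^H=\sigma(\mathbf M)$. For a *covariance matrix*, $\sigma$ is the identity. This includes covariances of different epochs and Hermitian parts of lagged covariances. For a *complementary covariance matrix*, $\mathbf M=E\,\mathbf x\,\sigma(\mathbf x)^H$, where $\sigma$ is complex conjugation or a quaternion involution $x\mapsto x^{(\nu)}$.
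- The $r$th cumulant of $\Re(\mathbf w^H\mathbf x)$ has as its type all real forms of degree $r$.
- The circular fourth-order cumulant of a complex vector has as its type the real forms of bidegree $(2,2)$.

The quaternion SOS consist of four second-order matrices: the covariance $\mathbf R_{\mathbf x,\mathbf x}$ and the matrices $\mathbf R_{\mathbf x,\mathbf x^{(\nu)}}$ for $\nu=\eta,\eta',\eta''$.

Fix a family of $K$ types, the first being the covariance. Let $\mathcal P_m$ be the space of tuples $p=(p_1,\dots,p_K)$ of these types on $\mathbb F^m$. Let $\mathcal P_m^+$ be the open subset where $p_1$ is positive definite. All the statistics above satisfy

$$p_{\mathbf{As}}(\mathbf w)=p_{\mathbf s}(\mathbf A^H\mathbf w).\tag{1}$$

If the entries of $\mathbf s$ are independent, then $p_{\mathbf s}$ is *additive*: $p_{\mathbf s}(\mathbf c)=\sum_i\varphi_i(c_i)$ with $\varphi_i\in\mathcal P_1$.

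*Definition 2 (Admissible Family):* The family is admissible if it contains a type of order at least three, or if $K\ge4$, or if it consists of three covariance matrices.

### B. Counting Cross Statistics

Rescaling the coordinates by real numbers shows that $\mathcal P_m$ is the direct sum of its *components*, which are homogeneous in each $c_i$ separately. Let $m_j$ be the total dimension of the components of $\mathcal P_j$ that involve all $j$ variables. The additive tuples in $\mathcal P_k$ then have codimension

$$e(k)=\sum_{j\ge2}m_j\binom kj.\tag{2}$$

Each second-order matrix contributes $f\binom k2$ to $e(k)$. A real cumulant of order $r$ contributes $\binom{k+r-1}{r}-k$.

*Lemma 1:* We have $m_2\ge fK$. If some order is at least three, then $m_3\ge f$, and the tuples $\varphi(g_1c_1+g_2c_2)$, with $\varphi\in\mathcal P_1$ and $g_1,g_2\in\mathbb F$, span at least $3f$ dimensions modulo additive tuples. In that case $m_2\ge3f$.

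*Proof:* Each type contains a polynomial $\varphi\ne0$ of one variable, obtained by restriction to a line. The component $d\varphi(c_1)[\alpha c_2]$ of $\varphi(c_1+\alpha c_2)$ is real-linear in $\alpha\in\mathbb F$ and nonzero for $\alpha\ne0$. This gives $f$ dimensions per type. For order at least three, exchanging $c_1$ and $c_2$ gives $f$ more, and the components $d^2\varphi(c_1)[\alpha c_2,c_3]$ give $m_3\ge f$. ■

### C. Generic Properties

A property is *generic* if it fails only inside a semialgebraic set of smaller dimension. It then holds with probability one under any distribution with a density. We use the following standard facts about semialgebraic sets and maps [17].

- **(F1)** If all fibers of a map have dimension at most $\delta$, its domain has dimension at most $\delta$ plus that of its image. The generic fiber of a map $Z\to\mathbb R^N$ has dimension at most $\dim Z-N$.
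- **(F2)** The image of a manifold under a smooth map has dimension equal to the largest rank of the differential.
- **(F3)** A set of dimension $\rho$ is a $C^1$ manifold of dimension $\rho$ near each of its points, except on a semialgebraic subset of smaller dimension.

## III. Partial ICA Problem and Identifiability Conditions

### A. Problem Formulation

Let $\mathbf x=\mathbf{As}$, where $\mathbf A\in\mathbb F^{n\times n}$ is invertible and $s_1,\dots,s_k$ are mutually independent, with $2\le k\le n$. Put $d=n-k$ and $V=\mathbb F^k\times\{\mathbf 0\}$. The source statistics belong to

$$\mathcal S=\{p\in\mathcal P_n^+:\ p|_V\text{ is additive}\}.\tag{3}$$

This is an open subset of a linear space, and genericity of the source statistics always refers to it. Only (3) is used, so for second-order families it is enough that the corresponding correlations vanish.

*Definition 3 (Solution):* A solution of size $k$ for $p\in\mathcal P_n^+$ is an unordered set of $k$ linearly independent lines $\mathbf w_i\mathbb F$ such that $p(\sum_i\mathbf w_ic_i)=\sum_ip(\mathbf w_ic_i)$ for all $\mathbf c\in\mathbb F^k$.

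By (1), $p_{\mathbf x}$ has the *true solution* $\mathbf w_i=\mathbf A^{-H}\mathbf e_i$, for which $\mathbf w_i^H\mathbf x=s_i$. The sources are *identifiable* if there is no other solution of size $k$. They are then recovered up to order and scale factors in $\mathbb F$.

### B. Identifiability Conditions

*Theorem 1 (Identifiability Threshold):* Consider an admissible family, and let

$$\gamma=e(k)-fk(n-1).\tag{4}$$

For generic $p_{\mathbf s}\in\mathcal S$ and every invertible $\mathbf A$, the following hold.

- **(a)** If $\gamma>0$, the true solution is the only solution of size $k$, and there is no larger solution.
- **(b)** If $\gamma<0$, the true solution lies on a manifold of solutions of dimension at least $-\gamma$.
- **(c)** If $\gamma=0$, there are finitely many solutions of size $k$.

*Proof:* See Appendix A. ■

*Proposition 1 (Boundary Case):* Consider an admissible family with $\gamma=0$. Suppose that $n\ge2k$, or that the family consists of four second-order matrices, or that $\mathbb F=\mathbb R$ and some order is at least three. Then identifiability fails on a nonempty open subset of $\mathcal S$.

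*Proof:* See Appendix B. ■

*Corollary 1:* The $k$ sources are generically identifiable in $\mathcal S$

1. from $K\ge4$ second-order matrices if and only if $K(k-1)>2(n-1)$;
2. from the quaternion SOS if and only if $k>(n+1)/2$;
3. from the real covariance and third-order cumulant if and only if $(k-1)(k+7)>6(n-1)$;
4. from the real covariance and fourth-order cumulant if and only if $(k+1)(k+2)(k+3)+12(k-1)>24n$.

*Proof:* Each inequality is $\gamma>0$, and Proposition 1 covers $\gamma=0$. For $K\ge5$ matrices, note that $\gamma=0$ forces $n\ge2k$. ■

*Remark 1:* The model can be written as $\mathbf x=\mathbf A_1[s_1,\dots,s_k]^T+\mathbf n$. The noise $\mathbf n$ lies in an unknown complement of the range of $\mathbf A_1$, and it may be improper and correlated with the sources. The matrix $\mathbf A_1$ is not identifiable when $d>0$, since linear combinations of $s_1,\dots,s_k$ can be absorbed into the other sources. Theorem 1 identifies the separating filters, and hence the signals themselves.

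*Remark 2:* Genericity cannot be dropped. For instance, if $s_{k+1}$ happens to be independent of $(s_1,\dots,s_k)$, it can replace any of them in a solution.

## IV. Recovery of the Independent Sources

### A. Closed-Form Algorithm

Write $\mathbf M_1=\mathbf R_{\mathbf x,\mathbf x}$, and use the inner product $\langle\mathbf v,\mathbf w\rangle=\mathbf v^H\mathbf M_1\mathbf w$.

For the quaternion SOS, let $(\nu_1,\nu_2,\nu_3)=(\eta,\eta',\eta'')$ and define the skew-adjoint operators

$$\mathbf T_a=\mathbf M_1^{-1}\mathbf R_{\mathbf x,\mathbf x^{(\nu_a)}}\nu_a=\mathbf M_1^{-1}E\,\mathbf x\nu_a\mathbf x^H.$$

Their compressions to the span of the true filters are diagonal, and the diagonal entries form the properness profiles of [1]. These entries are pure quaternions, so their squares are real. For three covariance matrices, define instead the self-adjoint operators $\mathbf T_a=\mathbf M_1^{-1}\mathbf M_{a+1}$, $a=1,2$.

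**Algorithm 1**

1. For the quaternion SOS, compute $\hat V=\sum_{a\ne b}\ker[\mathbf T_a^2,\mathbf T_b]$. For three covariance matrices, compute $L=\ker[\mathbf T_1,\mathbf T_2]$ and $\hat V=L+\mathbf T_1L+\mathbf T_2L$.
2. Let $\boldsymbol\Psi_1$ be the orthogonal compression of $\mathbf T_1$ to $\hat V$.
3. Return the eigenspaces of $\boldsymbol\Psi_1^2$.

The algorithm does not need $k$. It uses $O(n^3)$ arithmetic operations and one Hermitian eigendecomposition.

*Theorem 2:* Assume $k\ge6d$ for the quaternion SOS, or $k\ge5d$ for three covariance matrices. For generic $p_{\mathbf s}\in\mathcal S$ and every invertible $\mathbf A$, Algorithm 1 applied to the exact statistics returns the true solution.

*Proof:* See Appendix C. ■

### B. Maximum-Likelihood Estimation

Consider $T\ge4n$ i.i.d. observations of a zero-mean quaternion Gaussian vector with nonsingular real covariance. For $\mathbf W\in\mathbb H^{k\times n}$ of rank $k$, let $\hat{\boldsymbol\Sigma}$ be the real $4k\times4k$ sample covariance of $\mathbf{Wx}$, with $4\times4$ diagonal blocks $\hat{\boldsymbol\Sigma}_i$. Define

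$$J(\mathbf W)=\tfrac12\sum_{i=1}^k\ln\det\hat{\boldsymbol\Sigma}_i-\tfrac12\ln\det\hat{\boldsymbol\Sigma}.$$

For $k=n$ this is the cost function of [1].

*Corollary 2:* Let $k>(n+1)/2$, and let the source SOS be generic. Any global minimizer of $J$ is a maximum-likelihood (ML) estimate, and its lines converge to the true solution at rate $O_P(T^{-1/2})$. Moreover, $2T\min J$ converges in distribution to a chi-square variable with $4k(2k-n-1)$ degrees of freedom.

*Proof:* Complete $\mathbf W$ to an invertible matrix. The conditional Gaussian law of the added outputs given $\mathbf{Wx}$ is unconstrained. Maximizing over everything except $\mathbf W$ therefore gives the unconstrained maximum log-likelihood minus $TJ(\mathbf W)$.

The lines of a solution are orthogonal for $p_1$, so limits of solutions are solutions. Hence the model is closed among nonsingular covariances. By Theorem 1(a), all solutions of covariances near the true one are near the true solution. Appendix A shows that the projection $\Pi$ defined there is an immersion at the true point. The model is therefore locally a smooth submanifold of codimension $\gamma=4k(2k-n-1)$, on which the solution is a smooth function of the covariance.

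The ML covariance is consistent, because it fits the sample covariance at least as well as the true one does. The rate and the limit now follow from the standard asymptotics of ML estimates and likelihood ratios in smooth submodels [18, Chs. 5 and 16]. ■

## V. Numerical Values of the Threshold

The table lists the smallest $k$ that satisfies Corollary 1.

| Statistics | $n=10$ | $n=100$ | $n=1000$ | Asymptotics |
|---|---|---|---|---|
| Quaternion SOS | 6 | 51 | 501 | $n/2$ |
| Ten second-order matrices | 3 | 21 | 201 | $n/5$ |
| Real, orders 2 and 3 | 6 | 22 | 75 | $(6n)^{1/2}$ |
| Real, orders 2 and 4 | 4 | 12 | 27 | $(24n)^{1/3}$ |

## VI. Conclusion

For every admissible family and generic source statistics, a surplus of one real equation is enough to identify the independent sources globally in the presence of dependent ones. In the quaternion case, the lack of a strong uncorrelating transform is what allows almost half of the sources to be dependent.

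Some questions remain open. We have not treated families of exactly three second-order matrices that include a complementary one, or uniqueness in the boundary cases outside Proposition 1. We also do not know whether the threshold can be reached in polynomial time.

## Appendix A: Proof of Theorem 1

By (1), the solutions for $p_{\mathbf x}$ and $p_{\mathbf s}$ correspond bijectively, so we take $\mathbf A=\mathbf I$.

### A. The Fully Independent Case

The first lemma is a generic form of the classical results [1]–[5]. We prove it because we need it for arbitrary types.

*Lemma 2:* For a generic additive tuple $q=\sum_i\varphi_i(c_i)\in\mathcal P_k^+$:

- **(i)** the coordinate lines form the only solution of size $k$;
- **(ii)** for $i\ne j$, the following real-linear map on $\mathbb F^2$ is injective:

$$(\alpha,\beta)\mapsto d\varphi_i(c_i)[\alpha c_j]+d\varphi_j(c_j)[\beta c_i].\tag{5}$$

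*Proof:* Rescale so that $q_1=\|\mathbf c\|^2$. Let $r$ be the order of $q_2$, and let $\mathbf H(\mathbf c)$ be its real Hessian, which is block diagonal.

Generically, all summands of $q_2$ are nonzero. If $r=2$, each block also has an eigenvalue shared with no other block, since the summands can be scaled independently. If $r\ge3$, a suitable $\mathbf c\in\mathbf e_i\mathbb F$ makes block $i$ the only nonzero one. In both cases, for each $i$ some $\mathbf H(\mathbf c)$ has a nonzero eigenspace inside $\mathbf e_i\mathbb F$.

The lines of any solution are orthogonal, and the orthogonal projection onto each of them commutes with every $\mathbf H(\mathbf c)$. Such a projection preserves the eigenspaces just found. Being $\mathbb F$-linear, it preserves every $\mathbf e_i\mathbb F$, so it is diagonal. This proves (i).

If (5) vanishes, its covariance part gives $\beta=-\alpha^*$. For $r\ge3$, the two terms coming from $q_2$ belong to different components, so $\alpha=0$. For $r=2$, multiplication by $\alpha$ intertwines blocks $i$ and $j$. Their spectra differ, so again $\alpha=0$. ■

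### B. The Normal Space

Let $\mathcal I$ be the set of pairs $(\ell,p)$, where $p\in\mathcal P_n^+$ and $\ell$ is an ordered solution of size $k$ for $p$. It is open in a vector bundle over the $k$-tuples of independent lines. Hence it is a manifold, with

$$\dim\mathcal I=\dim\mathcal P_n-\gamma.\tag{6}$$

Put $\Pi(\ell,p)=p$. The group $GL_n(\mathbb F)$ acts transitively on the tuples $\ell$, and the fiber of $\mathcal I$ over the true solution $\ell_0$ is $\mathcal S$. An invariant semialgebraic property is therefore generic in $\mathcal I$ exactly when it is generic in $\mathcal S$.

For $p\in\mathcal S$, write $\mathbf w=(\mathbf c,\mathbf z)\in\mathbb F^k\times\mathbb F^d$ and

$$p(\mathbf c,\mathbf z)=q(\mathbf c)+\sum_{l=1}^db_l(\mathbf c,z_l)+(\text{terms of degree}\ge2\text{ in }\mathbf z).\tag{7}$$

Here $q$ is additive. Each $b_l$ lies in the space $\mathcal B$ of elements of $\mathcal P_{k+1}$ that have degree one in the last variable.

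The range of $d\Pi$ at $(\ell_0,p)$ is spanned by $\mathcal S$ and the tuples $dp(\mathbf w)[\mathbf{Xw}]$, with $\mathbf X\in\mathbb F^{n\times n}$. A functional that annihilates $\mathcal S$ factors through restriction to $V$, so we regard it as an element of $\mathcal P_k^*$.

Let $\mathcal N_0\subset\mathcal P_k^*$ be the annihilator of the additive tuples and of all the tuples (5). Restricting $dp(\mathbf w)[\mathbf{Xw}]$ to $V$ shows that the annihilator of the range of $d\Pi$ is

$$\mathcal N(p)=\{Y\in\mathcal N_0:\ Y(b_l(\mathbf c,\boldsymbol\xi\mathbf c))=0\ \text{ for all } l\text{ and all }\boldsymbol\xi\in\mathbb F^{1\times k}\}.\tag{8}$$

By (6), $\dim\mathcal N(p)\ge\gamma$. For generic $q$, Lemma 2(ii) gives $\dim\mathcal N_0=h(k)$, where

$$h(u)=e(u)-fu(u-1),\qquad\gamma=h(k)-fkd.\tag{9}$$

For a subspace $U$, let $I(U)$ be the space of tuples that vanish on $U$. Decomposing into components in a basis adapted to both $U$ and $U'$ gives

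$$I(U\cap U')=I(U)+I(U').\tag{10}$$

Hence each $Y\in\mathcal P_k^*$ has a smallest subspace $U(Y)\subset\mathbb F^k$ such that $Y$ annihilates $I(U(Y))$. We call it the *support* of $Y$. Our aim is to find an element of $\mathcal N(p)$ with full support.

*Lemma 3:* If $U(Y)$ has dimension $u$, then the equations in (8) impose exactly $fud$ independent linear conditions on $(b_1,\dots,b_d)$.

*Proof:* Fix $\boldsymbol\xi\ne\mathbf 0$, and change basis so that $\boldsymbol\xi\mathbf c=c_1$. Every $b(\mathbf c,c_1)$ lies in $I(\ker\boldsymbol\xi)$. Conversely, a component $g$ of degree $\delta\ge1$ in $c_1$ equals $b(\mathbf c,c_1)$ for $b(\mathbf c,z)=dg(\mathbf c)[\mathbf e_1z]/\delta$.

Thus $Y(b(\mathbf c,\boldsymbol\xi\mathbf c))$ vanishes for all $b\in\mathcal B$ exactly when $\boldsymbol\xi$ vanishes on $U(Y)$. This real bilinear pairing of $b$ and $\boldsymbol\xi$ therefore has rank $fu$. ■

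### C. Functionals With Small Support

Let $\mathcal N_0^u$ be the semialgebraic set of $Y\in\mathcal N_0$ whose support has dimension $u$.

*Lemma 4:* For an admissible family, $\gamma\ge0$ and generic $q$, the set $\mathcal N_0^1$ is empty, and

$$\dim\mathcal N_0^u-fud<\max(\gamma,1),\qquad2\le u<k.\tag{11}$$

*Proof:* Let $Y\in\mathcal N_0^u$. Choose a basis matrix $\mathbf G\in\mathbb F^{k\times u}$ of $U(Y)$ whose rows in some index set $P$ form the identity. Let $Y'$ be the restriction of $Y$ to tuples that depend only on the coordinates in $P$. Since $g(\mathbf c)-g(\mathbf G\mathbf c_P)$ vanishes on $U(Y)$,

$$Y(g)=Y'(g\circ\mathbf G)\quad\text{for all }g\in\mathcal P_k.\tag{12}$$

The functional $Y'$ annihilates the additive tuples and the tuples (5) with $i,j\in P$. It therefore lies in a space of dimension $h(u)$. Since $h(1)=0$, the set $\mathcal N_0^1$ is empty. There are finitely many choices of $P$, so

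$$\dim\mathcal N_0^u\le fu(k-u)+h(u).\tag{13}$$

By (9), the left side of (11) is at most $u\gamma/k$ whenever

$$\dim\mathcal N_0^u\le\frac uk\,h(k),\tag{14}$$

so (14) implies (11). In turn, (13) implies (14) if $e(k)/k-e(u)/u\ge2f(k-u)$. From (2),

$$\frac{e(k)}k-\frac{e(u)}u\ge(k-u)\Big(\frac{m_2}2+\frac{m_3(k+u-3)}6\Big).$$

By Lemma 1, this is enough when $K\ge4$. It is also enough when some order is at least three and $k+u\ge6$. Two cases remain.

*Case 1: Some order is at least three, $k=3$ and $u=2$.* The row $\mathbf g$ of $\mathbf G$ outside $P$ satisfies $Y'(\varphi(\mathbf g\mathbf c_P))=0$ for all $\varphi\in\mathcal P_1$, because $Y$ annihilates additive tuples. These equations do not hold identically in $(\mathbf g,Y')$. Indeed, modulo additive tuples, the $\varphi(\mathbf g\mathbf c_P)$ span at least $3f$ dimensions, whereas the tuples (5) span only $2f$.

Hence (13) is strict, and $\dim\mathcal N_0^2\le m_2-1$. If (11) failed, we would have

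$$m_2-1-2fd\ge1\qquad\text{and}\qquad m_2-1-2fd\ge\gamma\ge3m_2-5f-3fd.$$

The second inequality gives $2m_2<f(5+d)$. Since $m_2\ge3f$, this forces $d\ge2$. The first gives $m_2>2fd$, hence $4d<5+d$ and $d\le1$. This is a contradiction.

*Case 2: Three covariance matrices.* Here $h(u)=fu(u-1)/2$, and (14) reads $\dim\mathcal N_0^u\le fu(k-1)/2$.

Write $\varphi_i(c)=\mathbf a_i|c|^2$ with $\mathbf a_i\in\mathbb R^3$. Generically, any three of the $\mathbf a_i$ are independent. Using the real trace pairing, identify $Y$ with three Hermitian matrices $\mathbf Y_t$. Membership in $\mathcal N_0$ means that their diagonals vanish and

$$(\mathbf Y_t[i,l])_{t=1}^3=\tau_{il}\,(\mathbf a_i\times\mathbf a_l)\quad\text{for some }\tau_{il}\in\mathbb F.$$

The matrix $\mathbf Y(\mathbf a)=\sum_ta_t\mathbf Y_t$ has entries $\tau_{il}\det(\mathbf a_i,\mathbf a_l,\mathbf a)$. So row $j$ of $\mathbf Y(\mathbf a_j)$ vanishes, and $\mathbf Y(\mathbf a_j)$ determines every $\tau_{il}$ with $i,l\ne j$.

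Equation (12) becomes $\mathbf Y_t=\mathbf G\mathbf Y_t'\mathbf G^H$. Hence row $j$ of $\mathbf G$ satisfies $\mathbf g_j\mathbf Y'(\mathbf a_j)=\mathbf 0$. Given $Y'$, this confines $\mathbf g_j$ to $f(u-\rho_j)$ real dimensions, where $\rho_j=\operatorname{rank}\mathbf Y'(\mathbf a_j)=\operatorname{rank}\mathbf Y(\mathbf a_j)$.

The set on which $\rho_j\ge u/2$ for all $j\notin P$ therefore has dimension at most

$$h(u)+f(k-u)u/2=fu(k-1)/2.$$

Now suppose that $\rho=\rho_j<u/2$ for some $j\notin P$. Deleting row and column $j$ of $\mathbf Y(\mathbf a_j)$ leaves a Hermitian matrix of size $k-1$, rank $\rho$ and zero diagonal. Such a matrix is determined by the $\rho$ rows through a nonsingular principal submatrix. It thus has at most

$$f\big[\rho(k-1-\rho)+\rho(\rho-1)/2\big]\le f\rho(k-2)$$

parameters. It determines all entries of the $\mathbf Y_t$ outside row and column $j$, and in particular $Y'$. The row $\mathbf g_j$ determines the remaining entries. The total dimension is at most

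$$f\big[\rho(k-1)+u-2\rho\big]\le fu(k-1)/2,$$

because $u>2\rho$ and $k\ge3$. This proves (14). ■

### D. End of the Proof

Assume $\gamma\ge0$ and fix a generic $q$. Consider the pairs $(Y,(b_l))\in\mathcal N_0^u\times\mathcal B^d$ that satisfy (8). Lemma 3 and (F1) show that, for generic $(b_l)$,

$$\dim\big(\mathcal N(p)\cap\mathcal N_0^u\big)\le\dim\mathcal N_0^u-fud.$$

For $u=k$ the right side is at most $\gamma$. For smaller $u$ it is bounded by Lemma 4. These sets cover the nonzero elements of $\mathcal N(p)$, a linear space of dimension at least $\gamma$. Therefore, for generic $p\in\mathcal S$,

$$\dim\mathcal N(p)=\gamma,\quad\text{and if }\gamma>0,\text{ some }Y\in\mathcal N(p)\text{ has full support.}\tag{15}$$

In particular, by (6), $\Pi$ is an immersion at generic points.

*Part (a).* By (F2), the set $\mathcal V=\Pi(\mathcal I)$ has dimension $\dim\mathcal I$. Its exceptional subset in (F3) has smaller dimension. Since $\Pi$ is generically an immersion, the preimage of that subset has empty interior. So, for generic $p\in\mathcal S$, the set $\mathcal V$ is a manifold near $p$, and its tangent space is the range of $d\Pi$ at $(\ell_0,p)$.

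Let $\ell'$ be any solution of size $k$ for such a $p$, and let $V'$ be its span. The tuples that are additive along $\ell'$ form a linear space, and a neighborhood of $p$ in that space lies in $\mathcal V$. The whole linear space is therefore tangent to $\mathcal V$ at $p$. It contains every tuple that vanishes on $V'$.

Take $Y$ as in (15), viewed as a functional on $\mathcal P_n$. It annihilates $I(V)$, and we have just shown that it annihilates $I(V')$. By (10), it annihilates $I(V\cap V')$. Since its support is all of $V$, we get $V'=V$. Lemma 2(i) now shows that $\ell'$ is the true solution. A larger solution would contain several solutions of size $k$, so none exists.

*Part (b).* Near a generic point, $\Pi$ has constant rank, which is at most $\dim\mathcal P_n$. By (6), its local fibers are manifolds of dimension at least $-\gamma$.

*Part (c).* By (F1) and (6), the fiber of $\Pi$ over a generic point of $\mathcal P_n$ is finite. By (15), $\Pi$ is generically a local diffeomorphism, so generic points of $\mathcal I$ lie in finite fibers. ■

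## Appendix B: Proof of Proposition 1

It is enough to find $p\in\mathcal S$ that has $\mathcal N(p)=0$ and a second solution $\ell'$. By the inverse function theorem, the solution $\ell_0$ then persists under all small perturbations of $p$. Every nearby tuple that has the solution $\ell'$ therefore has two solutions. A change of basis taking $\ell'$ to $\ell_0$ gives the required open subset of $\mathcal S$.

Start from a generic $p$, for which $\mathcal N(p)=0$ by (15). By (8), we may freely change the terms of degree at least two in $\mathbf z$.

If $n\ge2k$, replace $p(\mathbf 0,\mathbf z)$ by an additive tuple whose covariance part is large enough to keep $p_1$ positive definite. Then $\mathbf e_{k+1},\dots,\mathbf e_{2k}$ give a second solution.

In the remaining cases $n=2k-1$. For four matrices this is the equation $\gamma=0$. For real families with a higher order it follows from $n<2k$ and

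$$n-1=e(k)/k\ge(k-1)(k+7)/6>2k-3.$$

Put $\mathbf v=\mathbf e_1+\dots+\mathbf e_k$. Call $\mathbf y\in\mathbb F^n$ *exact* if $dp(\mathbf vc)[\mathbf yc']=d\chi(c)[c']$ for some $\chi\in\mathcal P_1$. The exact vectors form a real space that contains $\mathbf v$.

Suppose for now that there are exact vectors $\mathbf y_1,\dots,\mathbf y_{k-1}$ that are independent modulo $V$. For small real $\epsilon>0$, set

$$\mathbf y_k=-\sum_{j<k}\mathbf y_j,\qquad\mathbf w_j=\mathbf v/k+\epsilon\,\mathbf y_j\quad(j\le k).$$

The $\mathbf w_j$ are independent, sum to $\mathbf v$, and are exact with some $\chi_j$. On their span $V'$, define $a(\sum_j\mathbf w_jc_j)=\sum_j\chi_j(c_j)$. Along $\mathbf v\mathbb F$, the tuples $a$ and $p|_{V'}$ have the same first derivatives and, by homogeneity, the same values.

Let $\pi$ be a linear projection onto $V'$ with $\pi(V)=\mathbf v\mathbb F$. Then

$$\tilde p=p+(a-p|_{V'})\circ\pi$$

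differs from $p$ only in degree at least two in $\mathbf z$, and the $\mathbf w_j$ form a second solution for it.

To check that $\tilde p_1$ is positive definite, use the basis $\mathbf e_1,\dots,\mathbf e_k,\epsilon\mathbf y_1,\dots,\epsilon\mathbf y_{k-1}$. The first diagonal block is that of $p_1$, and the off-diagonal block is $O(\epsilon)$. The last block tends to $(p_1(\mathbf v)/k)(\mathbf I_{k-1}-\mathbf 1\mathbf 1^T/k)$, which is positive definite.

It remains to find the $\mathbf y_j$. Over $\mathbb R$ every vector is exact. For four second-order matrices, $\mathbf y$ is exact whenever

$$\lambda(\mathbf y)=\big(\mathbf y^H\mathbf M_t\,\sigma_t(\mathbf v)\big)_{t=1}^4$$

is real. If $k\ge3$, then $\lambda$ is generically onto $\mathbb F^4$: it has rank at least two on $V$, and its values on the other $k-1\ge2$ coordinate vectors are free. Hence $\lambda^{-1}(\mathbb R^4)$ spans $\mathbb F^n$ over $\mathbb F$, as required.

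If $k=2$, we start instead from real matrices $\mathbf M_t$, so that $\mathbf e_3$ is exact. The condition $\mathcal N(p)=0$ says that the linearized cross terms

$$\alpha_1^*\mathbf M_t[2,2]+\alpha_2^*\mathbf M_t[3,2]+\sigma_t\big(\mathbf M_t[1,1]\beta_1+\mathbf M_t[1,3]\beta_2\big),\quad t=1,\dots,4,$$

determine $(\alpha_1,\alpha_2,\beta_1,\beta_2)\in\mathbb F^4$. To arrange this, set $\mathbf M_t[2,2]=\mathbf M_t[3,2]=0$ for $t=3,4$, and choose the other free entries generically. The last two equations then determine $\beta_1,\beta_2$, and the first two determine $\alpha_1,\alpha_2$. ■

## Appendix C: Proof of Theorem 2

The algorithm is equivariant, so take $\mathbf A=\mathbf I$. Let $\boldsymbol\Psi_a$ be the compression of $\mathbf T_a$ to $V$. Generically $\boldsymbol\Psi_1^2$ is diagonal with distinct real entries, so it is enough to prove $\hat V=V$.

We use one elementary fact. If a Hermitian or skew-Hermitian form vanishes on $U\times U$, and $U$ has codimension at most $\delta$, then the form has rank at most $2\delta$. The form also vanishes on the sum of $U$ and its kernel. So if the rank equals $2\delta$, the kernel lies in $U$.

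In the quaternion case, let $U=\{\mathbf v\in V:\mathbf T_a\mathbf v,\mathbf T_b\mathbf v\in V\}$, which has codimension at most $3d$ in $\mathbb H^n$. For $\mathbf v,\mathbf v'\in U$, moving one operator across the inner product gives

$$\langle\mathbf v',[\mathbf T_a^2,\mathbf T_b]\mathbf v\rangle=\langle\mathbf v',[\boldsymbol\Psi_a^2,\boldsymbol\Psi_b]\mathbf v\rangle=0,$$

since $\boldsymbol\Psi_a^2$ is real and diagonal. The commutator thus has rank at most $6d$, and equality puts its kernel in $V$.

For three covariance matrices, the form of $[\mathbf T_1,\mathbf T_2]$ vanishes in the same way on $\{\mathbf v\in V:\mathbf T_a\mathbf v\in V\}$, for each $a=1,2$. Its rank is at most $4d$, and equality gives $\hat V\subset V$.

The ranks are maximal on a Zariski-open subset of $\mathcal S$. On that subset the kernels depend rationally on the statistics, so $\hat V=V$ is again a Zariski-open condition. One example with maximal ranks and $\hat V=V$ therefore proves the theorem.

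We only need examples with $d=1$ and $k=5$ or $6$. The general case follows by taking $d$ copies and adding uncoupled sources. In both examples $\mathbf M_1=\mathbf I$, and we use the real matrices

$$\mathbf S_a=\begin{bmatrix}\mathbf X_a&\boldsymbol\beta_a\\\boldsymbol\beta_a^T&0\end{bmatrix},\qquad\mathbf X_a\text{ diagonal}.$$

Write $\mathbf u\wedge\mathbf w=\mathbf u\mathbf w^T-\mathbf w\mathbf u^T$, padding vectors with a final zero where needed.

*Three covariance matrices.* Take $\mathbf T_a=\mathbf S_a$, with

$$\mathbf X_1=\mathrm{diag}(0,1,0,0,0),\qquad\boldsymbol\beta_1=(1,1,1,0,0)^T,$$

$$\mathbf X_2=\mathrm{diag}(1,0,-1,1,0),\qquad\boldsymbol\beta_2=(0,0,0,1,1)^T.$$

Then $[\mathbf S_1,\mathbf S_2]=\boldsymbol\beta_1\wedge\boldsymbol\beta_2+(\mathbf e_3-\mathbf e_1)\wedge\mathbf e_6$ has rank four. Its kernel is spanned by $\mathbf e_1-2\mathbf e_2+\mathbf e_3$ and $\mathbf e_4-\mathbf e_5$. Applying $\mathbf T_1$ and $\mathbf T_2$ adds $\mathbf e_2$, $\mathbf e_1-\mathbf e_3$ and $\mathbf e_4$. Hence $\hat V=V$.

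*Quaternion SOS.* Take $\mathbf T_a=\eta\mathbf S_a$, so that $[\mathbf T_a^2,\mathbf T_b]=-\eta[\mathbf S_a^2,\mathbf S_b]$. Block multiplication gives

$$[\mathbf S_a^2,\mathbf S_b]=\boldsymbol\beta_a\wedge\mathbf X_b\boldsymbol\beta_a+\mathbf X_a\boldsymbol\beta_a\wedge\boldsymbol\beta_b+\mathbf g\wedge\mathbf e_7,$$

$$\mathbf g=\mathbf X_a^2\boldsymbol\beta_b-\mathbf X_a\mathbf X_b\boldsymbol\beta_a+(\boldsymbol\beta_a^T\boldsymbol\beta_b)\boldsymbol\beta_a-\|\boldsymbol\beta_a\|^2\boldsymbol\beta_b.$$

Index the six sources by the permutations $\pi=123,132,213,231,312,321$. With $\mathbf t=(0,1,-1)$ and $\boldsymbol\mu=(1,1,2)$, set $\mathbf X_a[\pi,\pi]=t_{\pi(a)}$ and $\boldsymbol\beta_a[\pi]=\mu_{\pi(a)}$. For $(a,b)=(1,2)$,

$$\begin{aligned}\boldsymbol\beta_1&=(1,1,1,1,2,2)^T,\\\mathbf X_2\boldsymbol\beta_1&=(1,-1,0,-1,0,2)^T,\\\mathbf X_1\boldsymbol\beta_1&=(0,0,1,1,-2,-2)^T,\\\boldsymbol\beta_2&=(1,2,1,2,1,1)^T,\\\mathbf X_1^2\boldsymbol\beta_2-\mathbf X_1\mathbf X_2\boldsymbol\beta_1&=(0,0,1,3,1,3)^T.\end{aligned}$$

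Elimination shows that the orthogonal complement of these five vectors is the line spanned by

$$\mathbf v=(-28,20,22,-18,-13,15)^T.$$

The commutator therefore has rank six, and $\mathbf v$ spans its kernel. By symmetry, all six commutators have rank six, and their kernels are spanned by the six right translates of $\mathbf v$ under the group $S_3$.

These translates are independent if and only if $\sum_\pi v_\pi\pi$ is invertible in every irreducible representation of $S_3$. The trivial and sign representations give $-2$ and $-116$. With $Q(x,y,z)=x^2+y^2+z^2-xy-yz-zx$, the determinant in the two-dimensional representation is

$$Q(-28,-18,-13)-Q(20,22,15)=175-39\ne0.$$

Hence $\hat V=V$. ■
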